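# SIFT: The Price of Polynomial Time in Fixed-Confidence Causal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Zhang (2026) measure the difficulty of learning a $p$-node linear-Gaussian causal model from interventions by the value $C_\epsilon$ of an information game, which they solve by enumerating all node orders. We ask how many extra samples it costs to avoid exponential computation. The answer depends on the accuracy $\epsilon$ required of the edge weights. We give a polynomial-time algorithm, SIFT, that loses a factor of essentially $1+O(p\epsilon^2)$ against the value of the game. For every $\eta>0$, no polynomial-time algorithm reduces this factor to $p^{1-\eta}\epsilon^2\ge1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, although unlimited computation brings it arbitrarily close to one. Even when the true model is given, it is NP-hard to find an intervention design within the same factor of optimal. Instance optimality is therefore tractable for accuracies finer than $p^{-1/2}$ and intractable for polynomially coarser ones.

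## 1 Introduction

An experimenter who learns a causal model by intervening pays for every sample, and some models need far fewer samples than others. Xu and Zhang (2026) made this precise for linear-Gaussian structural equation models (SEMs). Their learner must recover the directed acyclic graph (DAG), and every edge weight to within $\epsilon$, with error probability at most $\delta$. Its cost is governed by a game in which one player allocates interventions and the other picks the most confusable wrong model. Their algorithm, FOCUS, plays the second role by searching through all $p!$ node orders. This raises a question: **how many additional samples must a learner take if it has to choose its interventions, and decide when to stop, in polynomial time?**

Existing results point in both directions. Fitting a DAG to data is NP-hard (Chickering et al., 2004), but the game concerns a model that has already been fitted. In the noiseless version of the problem, a smallest set of single-node interventions that verifies a given DAG can be found in polynomial time (Choo et al., 2022). The guarantee for FOCUS does not decide the matter: even with exact oracles, it exceeds $\log(1/\delta)/C_\epsilon$ by a factor $1/\kappa_B\ge(pA_{\max})^{2p}$.

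We determine the price up to a factor $p^{o(1)}$. The alternatives that preserve the signed graph lead to a convex problem. All other alternatives can be excluded together with $O(p\log(1/\delta))$ samples. On some models almost all of these samples are unnecessary, but recognizing such models is NP-hard. Since the weights always cost $\Omega(\epsilon^{-2}\log(1/\delta))$ samples, the waste matters only when $p\epsilon^2$ is large.

**Contributions.** **1) Hardness of the game.** For every fixed parameter class with $\beta_{\min}<A_{\max}$, the value of the game, the best-response value and the optimal design are each NP-hard to approximate within $p^{1-\eta}\epsilon^2$. **2) A lower bound for efficient learners.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time learner loses this factor in samples on some model, whether or not it tries to solve the game. **3) A matching algorithm.** SIFT runs in polynomial time on all DAGs and replaces $1/\kappa_B$ by essentially $1+O(p\epsilon^2)$, with a remainder that is polynomial and independent of $\delta$.

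## 2 Related Work

**Intervention design.** Choo et al. (2022) show that minimum verifying sets are minimum vertex covers of the covered edges, which form a forest. Elahi et al. (2024) give a fixed-confidence method for discrete variables. The closest work is Xu and Zhang (2026), whose model and game we adopt. They note that their oracles take exponential time, but do not consider whether this is necessary. Daskalakis et al. (2025) show that a node with many children can be hard to confirm or exclude as a parent. That mechanism underlies both our construction and Eq. (15).

**Computation in fixed-confidence learning.** Max–min characterizations go back to Chernoff (1959) and Garivier and Kaufmann (2016); see Degenne and Serré (2026) for a general treatment. For combinatorial semi-bandits the optimal rate is attainable in polynomial time (Tzeng et al., 2023). In contrast, Boone and Maillard (2025) prove that the regret lower bound for communicating Markov decision processes is hard to compute. Brukhim et al. (2025) and Blanc et al. (2025) derive gaps between samples and computation from NP-hardness, for classes built for that purpose. Our class is fixed in advance, and our hardness extends to the design itself. SIFT follows the guess-and-verify scheme of Karnin (2016), with a split likelihood ratio as in Wasserman et al. (2020).

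## 3 Problem Formulation

**Notation.** A set of nodes is *ancestral* if it contains the parents of all its members. We write $\varphi(x)=x-1-\log x$. The letters $c$ and $K$ denote small and large positive constants that depend only on the constants in Assumption 3.1. They may change from line to line unless subscripted.

### 3.1 Linear Gaussian Causal Model and Interventions

A model $\theta$ on $p\ge2$ nodes is an SEM $X=AX+e$, where the support of $A$ is a DAG and the noises $e_j\sim\mathcal N(0,v_j)$ are independent. Its $j$th *row* is $\theta_j=(A_j,v_j)$, and its *signed graph* is the sign pattern of $A$. An action $a$ is either passive observation, written $a=0$, or an intervention $\mathrm{do}(X_k=u)$ with $|u|\le U$. It returns one sample from the law $P_a^\theta$, whose expectation we denote by $\mathbb E_a$.

**Assumption 3.1 (Bounded parameter class).** Fix rational constants $0<\beta<M$, $0<\underline v\le\bar v$ and $U>0$, independent of $p$. A vector is *admissible* if each entry is zero or has absolute value in $[\beta,M]$. The class $\Theta$ consists of the models with every $A_j$ admissible and every $v_j\in[\underline v,\bar v]$.

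This is the class of Xu and Zhang, with $\beta=\beta_{\min}$ and $M=A_{\max}$. For a candidate row $\rho=(b,v)$ with $v\in[\underline v,\bar v]$, put
$$\ell_{j,a}(\rho)=\tfrac12\log v+\frac{\mathbb E_a(X_j-b^\top X)^2}{2v},\qquad \Phi_{j,a}(\rho)=\ell_{j,a}(\rho)-\ell_{j,a}(\theta_j).$$
Both are set to zero when $a$ targets $j$. Since densities factorize over rows,
$$\mathrm{KL}(P_a^\theta\|P_a^\lambda)=\sum_j\Phi_{j,a}(\lambda_j).\tag{1}$$
Suppose that $a$ does not target $j$ and that $b$ is supported on the predecessors of $j$ in a topological order of $\theta$. These predecessors are independent of $e_j$, so
$$\Phi_{j,a}(b,v)=\tfrac12\varphi(v_j/v)+\frac{\mathbb E_a\big((b-A_j)^\top X\big)^2}{2v}\ge0.\tag{2}$$

### 3.2 Efficient Fixed-Confidence Learning

Throughout, $0<\epsilon\le\epsilon_0:=\min\{\beta,M-\beta\}/2$. An algorithm chooses actions adaptively and stops at a time $\tau_\delta$. It is *$(\epsilon,\delta)$-correct* if, under every $\theta\in\Theta$ and with probability at least $1-\delta$, it stops and returns the true DAG and weights with $\|\widehat A-A\|_{\max}<\epsilon$.

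Let $\mathrm{Alt}_r(\theta)$ contain the $\lambda\in\Theta$ that have a different DAG or satisfy $\|A^\lambda-A\|_{\max}\ge r$. The divergence under $\mathrm{do}(X_k=u)$ is a nondecreasing function of $u^2$ (Xu and Zhang, Appendix A). A *design* can therefore be taken to be a probability vector $w$ on $\{0,1,\dots,p\}$, where action $k$ is $\mathrm{do}(X_k=U)$. Its best-response value and the information complexity are
$$\Gamma_r(w;\theta)=\min_{\lambda\in\mathrm{Alt}_r(\theta)}\sum_aw_a\mathrm{KL}(P_a^\theta\|P_a^\lambda),\qquad C_r(\theta)=\max_w\Gamma_r(w;\theta).\tag{3}$$

**Definition 3.2 (Efficient and competitive algorithms).** An algorithm is a probabilistic Turing machine that may read samples to any precision. It is *efficient* if its running time through round $t$ is polynomial in $t$, $p$, $1/\epsilon$, $\log(1/\delta)$ and the bit length of the integer parts of the samples. It is *$R$-competitive with slack $\zeta\in(0,1/2]$* if, for all $\delta$ and all $\theta\in\Theta$ with at least one edge,
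$$\mathbb E_\theta[\tau_\delta]\le R\,\frac{\log(1/\delta)}{C_{(1-\zeta)\epsilon}(\theta)}+\mathrm{poly}(p,1/\epsilon).\tag{4}$$

The slack allows for the fact that $\theta$ is only estimated. By compactness, $C_{(1-\zeta)\epsilon}\uparrow C_\epsilon$ as $\zeta\downarrow0$. The polynomial remainder is essential, since otherwise an algorithm could spend exponentially many initial rounds solving the game.

### 3.3 Fundamental Computational Limit

Fix $\eta\in(0,1)$ and a polynomial-time computable rational accuracy $\epsilon=\epsilon(p)$. Put $R=p^{1-\eta}\epsilon^2$, and suppose that $R\ge1$ for all large $p$.

**Theorem 3.3 (Hardness of the information game).** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given a rational $\theta\in\Theta$, does either of the following for all large $p$:*

*(a) approximate $C_\epsilon(\theta)$, or $\Gamma_\epsilon(w;\theta)$ for a given $w$, within a factor $R$;*

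*(b) find a design $w$ with $\Gamma_\epsilon(w;\theta)\ge C_\epsilon(\theta)/R$.*

Part (a) applies to the best-response oracle and the stopping statistic of FOCUS. Part (b) needs a separate argument, because a design does not reveal its own value. It shows that choosing where to intervene would remain hard even if stopping were free.

**Theorem 3.4 (Lower bound for efficient learners).** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient $(\epsilon,\delta)$-correct algorithm is $R$-competitive for all large $p$, with any slack.*

The hard models have five layers, equal noise variances and all weights equal to $\pm\beta$. Both theorems persist if the causal order and the noise variances are known.

**Our goal.** We seek an efficient algorithm whose ratio matches Theorem 3.4 when $p\epsilon^2$ is large and is close to one when $p\epsilon^2$ is small.

## 4 SIFT: A Sign-Preserving Information Game with Fixed Tests

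Let $h=\beta U$, and choose a rational $c_0>0$ with $\mathbb P(\mathcal N(0,2\bar v)\ge h/2)\le\frac12-2c_0$. Define
$$c_1=\frac{\underline v}{2\bar v(1+M^2)},\qquad z_0=\frac p{c_1\beta^2},\qquad z_1=\dots=z_p=\frac1{8c_0^2}.$$
Thus $\sum_az_a=K_1p$ for a constant $K_1$. The vector $z$ is the fixed budget that SIFT spends on structure.

### 4.1 Reducing the Game to Sign-Preserving Alternatives

Define $\Gamma_r^{\rm sgn}$ and $C_r^{\rm sgn}$ as in Eq. (3), using only alternatives with the same signed graph as $\theta$. For the empty graph they equal $+\infty$.

**Proposition 4.1 (Sign-preserving reduction).** *Let $\theta\in\Theta$ and $0<r\le\epsilon_0$.*

*(a) The two games satisfy*
$$\frac1{C_r^{\rm sgn}(\theta)}\le\frac1{C_r(\theta)}\le\frac1{C_r^{\rm sgn}(\theta)}+K_1p.\tag{5}$$

*(b) $C_r^{\rm sgn}(\theta)\ge c_1r^2/p$ and $C_r(\theta)\le K$. If $\theta$ has an edge, then $C_r(\theta)\le Kr^2$.*

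*(c) Given rational $\theta$, $r$ and $\zeta>0$, one can compute in polynomial time a design $w$ and a number $\widehat C\le\Gamma_r(w;\theta)$ with $1/\widehat C\le(1+\zeta)/C_r(\theta)+K_1p$.*

In particular, $C_{\epsilon/2}(\theta)\ge\underline C:=(4p/(c_1\epsilon^2)+K_1p)^{-1}\ge c\epsilon^2/p$ for every $\theta\in\Theta$.

### 4.2 Testing the Order and Forming a Guess

Let $S$ be a set of nodes, let $j\notin S$, and let $b$ be supported on $S$. The procedure $\mathrm{Test}(S,j,b)$ considers the two events
$$\{X_j-b^\top X\ge h\}\qquad\text{and}\qquad\{X_j-b^\top X\le-h\}.$$
It passes if, under every intervention $k\notin S\cup\{j\}$, both have empirical frequency at most $\frac12-c_0$.

**Lemma 4.2 (Order test).** *Let $S$ be ancestral, and suppose that the test uses at least $N$ samples per intervention.*

*(a) If $j$ has a parent outside $S$, then for some $k$ one of the events has probability at least $\frac12$. The test passes with probability at most $e^{-2c_0^2N}$.*

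*(b) If all parents of $j$ lie in $S$ and $\mathbb E_0(X_j-b^\top X)^2\le2\bar v$, then all the events have probability at most $\frac12-2c_0$. The test fails with probability at most $2pe^{-2c_0^2N}$.*

Set $\xi=c\zeta^2\epsilon^2/p^3$ and $n_0=\lceil Kp^3/\xi^3\rceil$. The *pilot* has three steps.

1. Draw $n_0$ samples of each action. Let $\widehat\ell_{j,a}$ be $\ell_{j,a}$ with $\mathbb E_a$ replaced by the sample average.
2. Starting from $S=\varnothing$, repeat the following $p$ times. For each $j\notin S$, regress $X_j$ on $X_S$ in the passive sample to obtain $b_j$, and run $\mathrm{Test}(S,j,b_j)$. These tests share $n_0$ fresh samples per intervention. Append to $S$ a node that passes, or any node if none does. The entries of its $b_j$ that exceed $\beta/2$ in absolute value define a signed support. Let $\mathcal Q_j$ be the box of admissible vectors with that signed support.
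3. Let $\bar\theta_j=(\bar A_j,\bar v_j)$ minimize $\sum_a\widehat\ell_{j,a}$ over $\mathcal Q_j\times[\underline v,\bar v]$.

This always produces a guess $\bar\theta\in\Theta$ and a topological order of it. Write $\mathrm{pre}(j)$ for the predecessors of $j$ in that order.

### 4.3 Computing the Intervention Allocation

The empirical gain against a row $\rho$ is
$$\widehat\Phi_{j,a}(\rho)=\widehat\ell_{j,a}(\rho)-\widehat\ell_{j,a}(\bar\theta_j).\tag{6}$$
The *near* and *far* rows are
$$\mathcal N_j=\{b\in\mathcal Q_j:\|b-\bar A_j\|_\infty\ge\epsilon\}\times[\underline v,\bar v],$$
$$\mathcal F_j=\{b\in[-M,M]^{\mathrm{pre}(j)}:\|b-\bar A_j\|_\infty\ge\beta\}\times[\underline v,\bar v].$$
Far rows need not be admissible. Because of this relaxation, each set is a union of at most $2p$ boxes. SIFT finds a design $w$ that maximizes
$$\widehat\Gamma(w)=\min_j\min_{\rho\in\mathcal N_j}\sum_aw_a\widehat\Phi_{j,a}(\rho)\tag{7}$$
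to within $\xi$. Given a threshold $L$, it sets
$$T=\frac L{\max\{(1-\zeta/8)\widehat\Gamma(w),\ \underline C/2\}},\qquad N_a=\lceil w_aT+8z_aL\rceil.\tag{8}$$
If the guess has no edge, it takes $T=0$.

### 4.4 Stopping Rule and the Complete Algorithm

SIFT draws $N_a$ fresh samples of each action $a$. Let $\widehat\Phi'$ be the gain (6) on these samples. The guess is accepted if, for every $j$, $\mathrm{Test}(\mathrm{pre}(j),j,\bar A_j)$ passes on them and
$$\boxed{\ \min_{\rho\in\mathcal N_j\cup\mathcal F_j}\ \sum_aN_a\widehat\Phi'_{j,a}(\rho)\ge L\ }\tag{9}$$

> **Algorithm 1 (SIFT).** For phases $i=1,2,\dots$:
> 1. Run the pilot on fresh samples, and set $L=L_i:=\log(2^i/\delta)+n_0$.
> 2. Compute $w$ and the counts $N_a$ from Eqs. (7) and (8).
> 3. Draw the samples. If the guess is accepted, return $\bar\theta$.

**Remark 4.3 (Exhaustive variant).** To separate computation from statistics, we also analyze a variant that takes exponential time. In Eqs. (7) and (9), it minimizes the full gain $\sum_j\widehat\Phi_{j,a}(\lambda_j)$, weighted over actions as before, over all $\lambda\in\mathrm{Alt}_\epsilon(\bar\theta)$. It uses $T$ from Eq. (8) for every guess, takes $N_a=\lceil w_aT\rceil+n_0$, and omits the order tests in step 3.

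## 5 Theoretical Guarantees

**Theorem 5.1 (Correctness and efficiency).** *SIFT and its exhaustive variant are $(\epsilon,\delta)$-correct. SIFT is efficient, with running time also polynomial in $1/\zeta$.*

**Theorem 5.2 (Expected stopping-time upper bound).** *For every $\theta\in\Theta$, $\delta\in(0,1)$ and $\zeta\in(0,1/2]$, SIFT stops almost surely and*
$$\mathbb E_\theta[\tau_\delta]\le\left(\frac{1+\zeta}{C_{(1-\zeta)\epsilon}(\theta)}+8K_1p\right)\log\frac1\delta+\mathrm{poly}(p,1/\epsilon,1/\zeta).\tag{10}$$
*The exhaustive variant satisfies the same bound without the term $8K_1p$.*

The remainder is uniform over $\Theta$, although covariance matrices in $\Theta$ can be exponentially ill-conditioned. By Proposition 4.1(b), SIFT is $(1+\zeta+Kp\epsilon^2)$-competitive.

**Remark 5.3 (Comparison with the lower bound).** Let $\epsilon\asymp p^{-\alpha}$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Theorems 3.4 and 5.2 give the following competitive ratios.

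| Accuracy | Unlimited time | Polynomial time |
|---|---|---|
| $0\le\alpha<1/2$ | $1+\zeta$ | $O(p^{1-2\alpha})$, and no smaller exponent |
| $\alpha=1/2$ | $1+\zeta$ | $O(1)$ |
| $\alpha>1/2$ | $1+\zeta$ | $1+\zeta+o(1)$ |

Theorem 3.3 and Proposition 4.1 give the same exponents for computing a design. For constant $\epsilon$, the fixed design proportional to $z$ is already within $O(p)$ of optimal, by Eqs. (15) and (16). In the worst case, no efficient design rule improves this exponent, even with knowledge of the true model.

## 6 Conclusion

In fixed-confidence learning of linear-Gaussian causal models, polynomial time costs a factor of about $1+p\epsilon^2$ in samples. Exhaustive search can be avoided at almost no cost when $\epsilon\ll p^{-1/2}$, but only at a polynomial cost when $\epsilon$ is polynomially larger. These are worst-case results. The hard models have large degrees and lie on the boundary of $\Theta$, and the polynomial remainder of SIFT has not been optimized. The price on bounded-degree or random models remains open.

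## A Proof of Theorems 3.3 and 3.4

For $d\in\mathbb R^p$, let $g=(I-A)^{-\top}d$. Under passive observation,
$$d^\top X=g^\top e,\qquad g_k=d_k+\sum_jA_{jk}g_j.\tag{11}$$
The intervention $\mathrm{do}(X_k=u)$ amounts to adding $u-X_k$ to $e_k$. Under it, the same linear form has the law of
$$g^\top e+g_k(u-X_k),\tag{12}$$
where $X_k$ is the passive value.

### A.1 Admissible vectors near a subspace

We reduce from positive 1-in-3 satisfiability, which is NP-complete (Schaefer, 1978). An instance has variables $x_1,\dots,x_n$ and a list of *clauses*, each a triple of variables. A *solution* is an $x\in\{0,1\}^n$ with exactly one true variable in each clause. By adding unused variables, we may assume that there are between $1$ and $n$ clauses.

Define a matrix $G$, acting on $y=(y_0,\dots,y_n)$, with the following rows:

- $\beta f$ and $Mf$, for each linear form $f$ among $y_0$, $y_i$ and $2y_i-y_0$, where $1\le i\le n$;
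- $2M(y_{i_1}+y_{i_2}+y_{i_3}-y_0)$, for each clause $\{i_1,i_2,i_3\}$.

Fix a positive integer $s$ such that $sM/\beta$ is an integer. Then $B=(s/\beta)G$ is an integer matrix with entries bounded by $K$ and with at most $Kn$ nonzero entries.

**Lemma A.1.** *If $x$ is a solution, then $G(1,x)$ is nonzero and admissible. Conversely, suppose that $Gy$ is within $\gamma_0:=\beta^2/(10M)$ of a nonzero admissible vector in the maximum norm. Then $y$ is within $1/10$ of $\pm(1,x)$ in that norm, for some solution $x$.*

*Proof.* At $(1,x)$, the forms $f$ take values in $\{0,\pm1\}$ and the clause forms vanish. This proves the first claim.

For the converse, put $\omega=\beta/(10M)<1/10$. The row $\beta f$ forces $|f(y)|\le\omega$ or $|f(y)|\ge1-\omega$. The row $Mf$ forces $|f(y)|\le1+\omega$. Hence $y$ is within $\omega$ of some $\bar y\in\{0,\pm1\}^{n+1}$, and $|2\bar y_i-\bar y_0|\le1+4\omega<2$.

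Each clause form has absolute value at most $(1+\omega)/2$ at $y$. At $\bar y$ it is an integer of absolute value at most $(1+9\omega)/2<1$, so it vanishes.

If $\bar y_0=0$, then $\bar y=0$ and $\|Gy\|_\infty\le8M\omega=0.8\beta<\beta-\gamma_0$, a contradiction. After a change of sign we therefore have $\bar y_0=1$. Then every $\bar y_i$ lies in $\{0,1\}$, and $(\bar y_1,\dots,\bar y_n)$ is a solution. ∎

### A.2 The hard models

Call $J\subseteq\{1,\dots,n\}$ *live* if it contains all true variables of some solution. Given sets $J_1,\dots,J_m$, build a model $\theta$ in which every noise variance is $\underline v$ and every weight not specified otherwise is $\beta$.

1. There is a *source* $Z_f$ for each row $f$ of $B$.
2. For each row $f$, each $0\le i\le n$ and each $1\le l\le m$, there are $|B_{fi}|$ *relays*. Their only parent is $Z_f$, with weight $\mathrm{sign}(B_{fi})\beta$.
3. The node $Y_{i,l}$ has as parents all relays with indices $(i,l)$.
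4. For $1\le q\le m$ and $0\le i\le n$, the node $W_{q,i}$ has parents $Y_{i,1},\dots,Y_{i,m}$.
5. The sink $O_q$ has parents $W_{q,i}$ for $i\in J_q\cup\{0\}$.

*Gadget $q$* consists of $W_{q,0},\dots,W_{q,n}$, and it is live if $J_q$ is. We have $m\le p\le Knm$. Nodes in the first three layers have variance at most $Kn$, and those in the fourth have variance at most $Knm^2$.

If $d$ vanishes on the relays, then Eq. (11) gives, on the sources,
$$g_Z=d_Z+Gy,\qquad\text{where }y_i=s\beta\sum_lg_{Y_{i,l}}.\tag{13}$$

**Lemma A.2 (Live gadgets hide an alternative).** *Let $m\ge K$ and let gadget $q$ be live. Some $\lambda_q\in\Theta$ has the same causal order and noise variances as $\theta$ but a different DAG, and satisfies the following. The divergence $\mathrm{KL}(P_a^\theta\|P_a^{\lambda_q})$ is at most $Kn$ if $a$ targets gadget $q$, and at most $Kn/m$ for every other action.*

*Proof.* Take a solution $x$ supported in $J_q$, and let $y=(1,x)$. Add to the weights into $O_q$ the vector $d$ with
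$$d_Z=-Gy,\qquad d_{W_{q,i}}=\frac{y_i}{s\beta^2m},$$
and zeros elsewhere. By Lemma A.1, this creates at least one new edge, and all new edges have admissible weights. The old weights increase from $\beta$ by at most $M-\beta$ when $m$ is large. So the resulting model $\lambda_q$ lies in $\Theta$.

By Eq. (11), $g_{Y_{i,l}}=y_i/(s\beta m)$, and then Eq. (13) gives $g_Z=0$. Thus $\|g\|_\infty\le K/m$ and $\|g\|_2^2\le Kn/m$. Moreover, $g$ vanishes on the sinks and on the other gadgets. By Eqs. (1), (2) and (12), the divergence is at most $\|g\|_2^2$ under passive observation, and at most
$$\|g\|_2^2+g_k^2(U^2+\mathrm{Var}\,X_k)/\underline v$$
under any intervention on $k$. The variance bounds above finish the proof. ∎

**Lemma A.3 (No other alternative is hidden).** *Let $0<r\le\epsilon_0$, and let $\lambda\in\mathrm{Alt}_r(\theta)$ satisfy $\mathrm{KL}(P_0^\theta\|P_0^\lambda)<cr^2/n$. Then, for some live gadget $q$, the divergence under $\mathrm{do}(W_{q,0}=U)$ is at least $0.3\beta^2\underline v/\bar v$.*

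*Proof.* **Step 1: the order.** We use the precision-matrix criterion for sinks (Ghoshal and Honorio, 2018). Fix a topological order of $\lambda$, and suppose that it is not one of $\theta$. Let $j$ be the last node that comes after one of its $\theta$-children, and let $S$ consist of $j$ and its predecessors. Then $S$ is ancestral in both models.

Under $\theta$, the $j$th diagonal entry of the precision matrix of $X_S$ is at least $(1+\beta^2)/\underline v$. The conditional variance of $X_j$ given $X_{S\setminus j}$ is therefore at most $\underline v/(1+\beta^2)$. Under $\lambda$ it is at least $\underline v$. By the chain rule, the passive divergence is at least $\frac12\varphi(1/(1+\beta^2))$, which is impossible for small $c$. So the two models share a topological order, and Eq. (2) applies to every row of $\lambda$.

**Step 2: the changed row.** Since $r\le\beta$, there is a node $j$ for which $d=A_j^\lambda-A_j$ has $\|d\|_\infty\ge r$. By Eqs. (1), (2) and (11), the norm $\gamma:=\|g\|_2$ satisfies $\gamma^2\le2\bar vcr^2/(\underline vn)$. Let $N\le Kn$ be the largest number of parents of a node $Y_{i,l}$. For small $c$,
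$$\gamma\le\gamma_0\qquad\text{and}\qquad(1+\beta\sqrt N)\gamma<r.$$
If $k$ is not a $\theta$-parent of $j$, then $d_k$ is admissible, so $|d_k|<r$ implies $d_k=0$. We apply this with Eq. (11), starting from the last layer.

- On the sinks, $d=g$, so both vanish.
- On the nodes $W$, it follows that $d=g$. These entries are smaller than $r$ and vanish off the parents of $j$. In particular, for each $i$ at most one $g_{W_{q,i}}$ is nonzero.
- Each node $Y_{i,l}$ and each relay thus has at most one child at which $g$ is nonzero. So $|d_k|\le(1+\beta)\gamma<r$ on these nodes.

Consequently $\|d_Z\|_\infty\ge r$, and off the sources $d$ is supported on the parents of $j$.

Suppose that $j$ lies in the first three layers. Then $g$ vanishes on the last three layers and on all but $N$ relays. This gives $\|d_Z\|_\infty\le(1+\beta\sqrt N)\gamma<r$, a contradiction.

Hence $j$ lies in the last two layers, $d$ vanishes on the relays, and $d_Z$ is nonzero and admissible. By Eq. (13) and Lemma A.1, the vector $y$ is within $1/10$ of $\pm(1,x)$ for a solution $x$. Since there is a clause, $x\ne0$, so $y$ has at least two nonzero entries. If $j=W_{q,i}$, only $y_i$ can be nonzero. Therefore $j=O_q$ for some $q$, and $y_i=s\beta^2m\,g_{W_{q,i}}$. This vanishes outside $J_q\cup\{0\}$, so gadget $q$ is live.

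**Step 3: the revealing intervention.** We have $|g_{W_{q,0}}|\ge0.9/(s\beta^2m)$. The source for the row $\beta y_0$ has total effect $ms\beta^3$ on $W_{q,0}$, so $\mathrm{Var}\,W_{q,0}\ge(ms\beta^3)^2\underline v$. By Eq. (12), the $L^2$ norm of $d^\top X$ under $\mathrm{do}(W_{q,0}=U)$ is at least $(0.9\beta-\gamma)\sqrt{\underline v}\ge0.8\beta\sqrt{\underline v}$. Now apply Eqs. (1) and (2). ∎

### A.3 Completion of the proofs

Write $w(q)$ for the mass that a design puts on gadget $q$. The lemmas have two consequences.

- **(U)** If gadget $q$ is live, then $\Gamma_r(w;\theta)\le Kn(1/m+w(q))$.
- **(L)** If no gadget is live, the passive design has value at least $cr^2/n$. If only gadget $q$ is live, so does the design split equally between passive observation and $W_{q,0}$.

Take $m=n^{\lceil4/\eta\rceil}$. Then $\theta$ has polynomial size and $p^\eta\ge n^4$, so
$$R\le Km\epsilon^2/n^3.\tag{14}$$
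The ratio of $c\epsilon^2/n$ to $Kn/m$ is therefore at least $cnR$. We assume below that $n$ is large.

*Proof of Theorem 3.3(a).* Take $J_q=\{1,\dots,n\}$ for all $q$. If there is no solution, then by (L) both $C_\epsilon$ and the value of the passive design are at least $c\epsilon^2/n$. If there is a solution, all gadgets are live and every design has $w(q)\le1/m$ for some $q$. By (U), both quantities are then at most $Kn/m$. An $R$-approximation distinguishes the two cases. ∎

*Proof of Theorem 3.3(b).* We use the design algorithm to prune a self-reduction tree, a technique from the study of selective and approximable sets (Selman, 1979; Beigel et al., 1995).

Given $m$ sets, run the algorithm on their model and pick a gadget $q$ with $w(q)\le1/m$. If $q$ were the only live gadget, (U) and (L) would give $\Gamma_\epsilon(w;\theta)\le Kn/m$ and $C_\epsilon\ge c\epsilon^2/n$, contrary to the guarantee. So if a list contains a live set, it still does after $J_q$ is deleted.

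Start with the single set $\{1,\dots,n\}$ and process the clauses in turn. For each clause, replace every set in the list by the three sets obtained by removing two of the clause's variables. A live set yields at least one live set. Then prune, $m$ sets at a time, until fewer than $m$ remain.

At the end, each set contains at most one variable of each clause. Such a set is live exactly when it meets every clause, which is easy to check. This decides the instance with at most $2mn$ calls. ∎

*Proof of Theorem 3.4.* Since $R\ge1$, we have $1/\epsilon\le\sqrt p$. The remainder in Eq. (4) is thus at most $p^b$ for some integer $b\ge1$. Use the model from part (a), and put
$$\delta=2^{-p^b},\qquad t_0=\lceil mp^b/n^{3/2}\rceil.$$
Simulate the learner on $\theta$ for at most $t_0$ rounds. Up to a total variation error of $o(1)$, this takes polynomial time, because the learner reads only polynomially many bits of Gaussian samples. Let $E$ be the event that it stops within these rounds and returns the DAG of $\theta$.

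Suppose that there is no solution. By (L), $C_{(1-\zeta)\epsilon}\ge c\epsilon^2/n$. Eqs. (4) and (14) give $\mathbb E_\theta[\tau_\delta]\le Kmp^b/n^2$. Hence $\mathbb P_\theta(E)\ge1-\delta-K/\sqrt n$.

Suppose that there is a solution. Some gadget $q$ receives at most $t_0/m$ interventions in expectation under $\theta$. By Lemma A.2 and the chain rule, the divergence between the laws of the truncated history under $\theta$ and $\lambda_q$ is at most $Knt_0/m\le Kp^b/\sqrt n$. Correctness gives $\mathbb P_{\lambda_q}(E)\le\delta$. Applying data processing to the event $E$, as in Kaufmann et al. (2016, Lemma 1), yields
$$\mathbb P_\theta(E)\log(1/\delta)-\log2\le Kp^b/\sqrt n.$$
Thus $\mathbb P_\theta(E)=o(1)$. Observing whether $E$ occurs decides the instance with bounded error. ∎

Only the alternatives $\lambda_q$ were used for (U), and shrinking the class can only strengthen (L). This proves the claim about a known order and known variances.

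## B Proof of Lemma 4.2 and Proposition 4.1

*Proof of Lemma 4.2.* For (a), let $k$ be the last parent of $j$ outside $S$ in a topological order. Neither the nodes of $S$ nor the other parents of $j$ descend from $k$, so all of them have mean zero under action $k$. Thus $X_j-b^\top X$ is Gaussian with mean $A_{jk}U$, and $|A_{jk}U|\ge h$. Whatever its variance, one of the two events has probability at least $\frac12$.

For (b), the set $S\cup\{j\}$ is ancestral, so interventions outside it leave its law unchanged. The residual is then a centered Gaussian with variance at most $2\bar v$, and the choice of $c_0$ applies. In both parts, Hoeffding's inequality gives the bound on the test. ∎

*Proof of Proposition 4.1.* By Eq. (11) and the Cauchy–Schwarz inequality, $\|d\|_\infty^2\le(1+pM^2)\|g\|_2^2$. Hence, whenever Eq. (2) applies,
$$\Phi_{j,0}(b,v)\ge\frac{\mathbb E_0\big((b-A_j)^\top X\big)^2}{2\bar v}\ge\frac{c_1}p\|b-A_j\|_\infty^2.\tag{15}$$
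We claim that every $\lambda\in\Theta$ whose signed graph differs from that of $\theta$ satisfies
$$\sum_az_a\mathrm{KL}(P_a^\theta\|P_a^\lambda)\ge1.\tag{16}$$
Fix a topological order of $\theta$. If it is also one of $\lambda$, then some weight differs by at least $\beta$, and Eq. (15) shows that the term $a=0$ is at least one.

Otherwise, let $j$ be the first node with a $\lambda$-parent later in the order. Its predecessors form a set $S$ that is ancestral in both models. Apply Lemma 4.2 with $b=A_j$, using part (a) for $\lambda$ and part (b) for $\theta$. Under some action $k$, the two laws are at total variation distance at least $2c_0$. By Pinsker's inequality, their divergence is at least $8c_0^2=1/z_k$. This proves the claim.

**(a)** The first inequality holds because the sign-preserving game has fewer alternatives. For the second, let $w'$ be optimal in that game. By Eq. (16), the weights $w'/C_r^{\rm sgn}+z$ give total divergence at least one against every alternative. Their sum is $1/C_r^{\rm sgn}+K_1p$, and normalizing proves the bound.

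**(b)** The lower bound is Eq. (15) for the passive design. A graph with an edge has an edge that leaves a source $k$. Since $M-\beta\ge2r$, its weight can be moved by $r$ within its interval. Under every action, $\mathbb E_aX_k^2\le\max\{\bar v,U^2\}$, so the divergence is at most $Kr^2$. For the empty graph, adding an edge of weight $\beta$ gives $C_r\le K$.

**(c)** By Eqs. (1) and (2), a best sign-preserving alternative changes a single row, which ranges over a union of at most $2p$ boxes. On each box the objective is, up to an additive constant,
$$\tfrac12W\log v+Q(b)/(2v),$$
where $W\ge0$ and $Q$ is a convex quadratic with rational coefficients of polynomial bit length. The minimum over $b$ is a convex quadratic program, solvable in polynomial time (Kozlov et al., 1979). The best $v$ is $Q/W$ clipped to $[\underline v,\bar v]$, and any $v$ will do if $W=0$. This is the local fit of Xu and Zhang (Appendix F), without their enumeration of signs and supports.

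Thus $\Gamma_r^{\rm sgn}$ is a concave function whose values and supergradients can be computed to any precision in polynomial time. The ellipsoid method maximizes such a function over the simplex in time polynomial in the input length and the logarithm of the inverse error (Grötschel et al., 1988). Together with (b), this gives $w'$ and $C'$ with $C_r^{\rm sgn}/(1+\zeta)\le C'\le\Gamma_r^{\rm sgn}(w';\theta)$. Normalize $w'/C'+z$ as in (a), and take $1/\widehat C=1/C'+K_1p$. For the empty graph, use $z$ alone. ∎

## C Proof of Theorem 5.1

**Correctness.** Condition on everything up to the end of the pilot in phase $i$, and suppose that the guess is incorrect. The counts $N_a$ are now fixed.

Suppose first that the guessed order is not topological for the true model $\theta$. Let $j$ be the first node with a parent later in the order. Then $\mathrm{pre}(j)$ is ancestral. Since $N_k\ge L/c_0^2$ for every intervention $k$, Lemma 4.2(a) bounds the probability of acceptance by $e^{-L}$.

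Otherwise, some true row $\theta_j$ lies in $\mathcal N_j\cup\mathcal F_j$. Indeed, a row with the wrong signed support lies in $\mathcal F_j$, and a row with the right signed support and error at least $\epsilon$ lies in $\mathcal N_j$. The quantity $\sum_aN_a\widehat\Phi'_{j,a}(\theta_j)$ is the log-likelihood ratio of $\bar\theta_j$ to $\theta_j$ for the conditional law of $X_j$ given its predecessors. Its exponential has mean one, so Eq. (9) holds with probability at most $e^{-L}$.

For the exhaustive variant, $\theta\in\mathrm{Alt}_\epsilon(\bar\theta)$, and the same argument applies to the full likelihood ratio. In both cases the total error probability is at most $\sum_ie^{-L_i}\le\delta$. Almost-sure termination is proved in Appendix D.

**Efficiency.** The pilot fit and Eqs. (7) and (9) have the form treated in Proposition 4.1(c), with empirical second moments in place of population ones. Polynomially many bits of precision suffice, for three reasons.

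- In the order test, a residual with absolute value between $h/2$ and $h$ may be counted either way, by the choice of $c_0$.
- Correctness tolerates an error of one in Eq. (9), since $L_i\ge\log(2^i/\delta)+1$.
- Appendix D has inverse-polynomial slack. It needs the second-moment matrices only to relative accuracy $\xi$, and their eigenvalues are at least $2^{-\mathrm{poly}(p)}$. ∎

## D Proof of Theorem 5.2

### D.1 Good phases

Let $H_a=\mathbb E_a[XX^\top]$, with the intervened coordinate included. This matrix is positive definite because $U>0$. Call an empirical version $\widehat H_a$ *accurate* if $(1-\xi)H_a\preceq\widehat H_a\preceq(1+\xi)H_a$.

The coordinates of $H_a^{-1/2}X$ are Gaussian with second moment one, so their fourth moments are at most three. With at least $n_0$ samples, this gives
$$\mathbb E\|H_a^{-1/2}\widehat H_aH_a^{-1/2}-I\|_F^2\le3p^2/n_0.$$
So $\widehat H_a$ is inaccurate with probability at most $3p^2/(n_0\xi^2)$. This also applies to the verification samples, because $N_a\ge L\ge n_0$.

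Call a phase *good* if its $2(p+1)$ moment matrices are accurate and every test covered by Lemma 4.2 gives the correct outcome. There are at most $2p^2$ tests. By the choice of $n_0$, each phase is good with probability at least $1-\xi$, regardless of the past.

### D.2 Accuracy of the guess

Consider a good phase, and put $K_0=\frac12+\frac12\log(\bar v/\underline v)$. For every row $\rho=(b,v)$ and every action $a$ not targeting $j$, the definition of $\Phi$ gives $\mathbb E_a(X_j-b^\top X)^2/(2v)\le\Phi_{j,a}(\rho)+K_0$. Hence, on both the pilot and the verification samples,
$$|\widehat\ell_{j,a}(\rho)-\ell_{j,a}(\rho)|\le\xi\big(\Phi_{j,a}(\rho)+K_0\big).\tag{17}$$

Suppose inductively that the set $S$ in the pilot is ancestral. A node with a parent outside $S$ fails its test. For a node $j$ with all parents in $S$, least squares gives
$$\mathbb E_0(X_j-b_j^\top X)^2\le\frac{1+\xi}{1-\xi}\,v_j\le2\bar v,$$
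so $j$ passes. Such a node exists, and therefore $S$ remains ancestral. The same inequality and Eq. (15) give $\|b_j-A_j\|_\infty^2\le Kp\xi<\beta^2/4$. Thus the guess has a valid order and the correct signed graph.

The true row is therefore feasible in step 3 of the pilot. Comparing it with the minimizer, Eq. (17) gives
$$\sum_a\Phi_{j,a}(\bar\theta_j)\le4K_0p\xi.\tag{18}$$
By Eq. (15) and the choice of $\xi$, it follows that $\|\bar A-A\|_{\max}\le\zeta\epsilon$ and $\mathbb E_0(X_j-\bar A_j^\top X)^2\le2\bar v$. In particular, all the final order tests pass. Combining Eqs. (17) and (18), we obtain for every row $\rho$
$$|\widehat\Phi_{j,a}(\rho)-\Phi_{j,a}(\rho)|\le\xi\Phi_{j,a}(\rho)+10K_0p\xi,\tag{19}$$
and the same bound for $\widehat\Phi'$.

### D.3 A good phase accepts

Let $r=(1-\zeta)\epsilon$. If $\theta$ has no edge, then $T=0$ and there are no near rows. Otherwise, let $\Gamma(w)$ be Eq. (7) with $\Phi$ in place of $\widehat\Phi$, and let $\Gamma^*$ be its maximum. Replacing one row of $\theta$ by a near row gives a member of $\mathrm{Alt}_r(\theta)$. Hence $\Gamma^*\ge C_r(\theta)\ge\underline C$.

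The choice of $\xi$ ensures that $\xi\Gamma^*+10K_0p\xi+\xi\le\zeta\Gamma^*/100$. By Eq. (19), the computed design satisfies
$$|\widehat\Gamma(w)-\Gamma^*|\le\zeta\Gamma^*/100,\qquad\Gamma(w)\ge(1-\zeta/50)\Gamma^*.$$
The maximum in Eq. (8) is then attained by its first argument, and
$$T\le(1+\zeta/4)L/C_r(\theta),\qquad T\,\Gamma(w)\ge(1+0.09\zeta)L.$$
Every near row therefore has $\sum_aN_a\Phi_{j,a}(\rho)\ge(1+0.09\zeta)L$. Every far row has $\|b-A_j\|_\infty\ge\beta/2$, so $N_0\Phi_{j,0}(\rho)\ge2L$ by Eq. (15).

In every phase, good or not, $\sum_aN_a\le KpL/\epsilon^2$. By Eq. (19), the left side of Eq. (9) is at least
$$(1-\xi)(1+0.09\zeta)L-Kp^2\xi L/\epsilon^2\ge(1+\zeta/20)L.$$
So a good phase accepts, and the algorithm stops almost surely.

### D.4 Completion of the proof

Phase $i$ is reached with probability at most $\xi^{i-1}$, and its pilot uses at most $2p^2n_0$ samples. Its verification step always uses at most $KpL_i/\epsilon^2$ samples. In a good phase it uses at most
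$$\left(\frac{1+\zeta/4}{C_r(\theta)}+8K_1p\right)L_i+p+1.$$
Since $L_i\le iL_1$ and $\sum_{i\ge2}i\xi^{i-1}\le6\xi$,
$$\mathbb E_\theta[\tau_\delta]\le\left(\frac{1+\zeta/4}{C_r(\theta)}+8K_1p+\frac{Kp\xi}{\epsilon^2}\right)L_1+Kp^2n_0.$$
By Proposition 4.1(b) and the choice of $\xi$, the third term in parentheses is at most $\zeta/(2C_r(\theta))$. Substituting $L_1=\log(1/\delta)+\log2+n_0$ and using $C_r(\theta)\ge\underline C$ proves Eq. (10).

For the exhaustive variant, sum Eq. (19) over $j$ and use Eq. (1). This shows that each full empirical gain is within $\xi\,\mathrm{KL}(P_a^\theta\|P_a^\lambda)+10K_0p^2\xi$ of the divergence. In a good phase, $\mathrm{Alt}_\epsilon(\bar\theta)\subseteq\mathrm{Alt}_r(\theta)$, so again $\Gamma^*\ge C_r(\theta)$. The argument for near rows now applies to all alternatives. Its additive errors are larger by a factor $p$, which $\xi=c\zeta^2\epsilon^2/p^3$ absorbs. A good phase uses at most $T+(p+1)(n_0+1)$ verification samples, so the term $8K_1p$ disappears. ∎
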